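# Optimal Weights for Uniform Newscast

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk and Vlassis asked how fast Newscast reduces variance when its averaging step is replaced by weighted averaging. We find the optimum for uniform Newscast, assuming that nodes take turns in a fixed cyclic order, that future partners are unknown, and that every contact conserves weight and weighted sum. As the network grows, the best mean-square rate per cycle tends to $\lambda_*\approx0.2645$, whereas equal weights give $0.2933$ on i.i.d. data. The optimum is attained by a local rule that stores one extra number per node. The lower bound covers nonlinear rules that see all data and all past contacts. For rules that exchange nonnegative fractions of what the nodes hold, it also holds with high probability during $n^{1/25}$ cycles on $n$ nodes. Within this class, and for large networks, the constant $0.581$ in the known bound on the length of an M-step can be lowered to $0.522$ but not to $0.520$.

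## 1 Introduction

When a data set is spread over a large network, fitting a model to it often reduces to computing averages. The cost of learning then depends on how quickly the nodes can agree on an average through pairwise contacts.

Newscast EM [1] is an example. Its M-step consists of cycles in which every node picks a random partner and the two adopt the mean of their estimates. The analysis in [1] gives a variance reduction rate of $1/(2\sqrt e)\approx0.303$ per cycle. This leads to $0.581(\log n+2\log(\sigma/\varepsilon)+\log(1/\delta))$ cycles for accuracy $\varepsilon$ and confidence $1-\delta$ on data of variance $\sigma^2$. The authors close by asking what rate can be obtained with weighted averaging.

Here we answer this question for uniform contacts made in a fixed cyclic order, optimizing over all rules that conserve weight and weighted sum and do not know future partners. Weights help because the two nodes in a contact have different futures. The initiator has just used its turn, while its partner may be about to take one, so the partner should carry more of their common error. We find the best proportion and show that it gives the rate $\lambda_*\approx0.2645$ in large networks (Theorem 1). No rule in the class does better in mean square (Theorem 2). For rules that exchange nonnegative fractions, this obstruction is not caused by rare events (Theorem 3).

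The closest earlier work varies the contacts and keeps the weights equal. Jelasity et al. [2] derive the rates $1/e$, $1/(2\sqrt e)$ and $1/4$ for three ways of selecting pairs, and Boyd et al. [3] optimize contact probabilities. With freely chosen contacts, exact averaging is possible when $n$ is a power of two [4]. Carrying a weight along with a weighted sum is the idea of Push-Sum [5], and general splits of such pairs appear in [6]. In [7] the almost sure rate of a given scheme of this kind is expressed through Lyapunov exponents. We know of no earlier determination of the best rate over all update rules for Newscast. Our lower bound is an instance of the martingale duality of stochastic optimization [8], for which we construct an explicit, asymptotically optimal martingale.

## 2 Uniform Newscast and weighted averaging

The nodes hold values $v_1,\dots,v_n$ with mean $\mu$ and variance $\sigma^2>0$. They initiate contacts in the order $1,\dots,n,1,\dots,n,\dots$, as happens when all nodes gossip with the same constant frequency. Partners are independent and uniform on $1,\dots,n$, and a self-contact does nothing. One contact is a *step*, and $n$ steps form a *cycle*.

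Node $i$ keeps a weight $w_i\ge0$ and an estimate $\mu_i$, initially $1$ and $v_i$. A protocol is *conservative* if a contact between $i$ and $j$ changes only their weights and estimates, and preserves $w_i+w_j$ and $w_i\mu_i+w_j\mu_j$. The update may depend in any way on all the data, on all contacts up to and including the current one, and on random bits independent of the contacts.

A conservative protocol is a *weighted averaging protocol* if each of the two nodes hands the other a fraction in $[0,1]$ of its pair $(w,w\mu)$. The fractions may depend on the same information, and a node of weight zero may hold any estimate. Plain Newscast takes both fractions equal to $1/2$. Taking both equal to $\alpha$ gives $\mu_i\leftarrow(1-\alpha)\mu_i+\alpha\mu_j$.

The *weighted errors* $z_i=w_i(\mu_i-\mu)$ always sum to zero. After $\tau$ cycles, put

$$\Phi_\tau=\sum_i(\mu_i-\mu)^2,\qquad \Psi_\tau=\sum_iz_i^2\le n^2\Phi_\tau. \tag{1}$$

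Then $\Psi_0=\Phi_0=n\sigma^2$, and $\Psi_\tau=\Phi_\tau$ if the weights stay equal to one. The *rate* of a protocol is $\limsup_{\tau\to\infty}(E\Phi_\tau)^{1/\tau}$.

To define the optimal rate, consider the equation

$$\ln\frac{2\gamma-1}{\gamma+(\gamma-1)a}=(\gamma-1)a,\qquad\text{where }\gamma=a-\ln a. \tag{2}$$

The left side minus the right side is $3.49\ldots\times10^{-4}$ at $a=0.390$ and $-3.28\ldots\times10^{-4}$ at $a=0.392$. Fix a root $a$ between these values. Then $1.3284<\gamma<1.3317$, and we set

$$\lambda_*=e^{-\gamma}=ae^{-a}\approx0.2645.$$

Define functions $c(u)$ and $h(u)$ by

$$\dot c=c(\gamma-h),\qquad h=\frac{c}{1+c},\qquad c(0)=a. \tag{3}$$

Separating variables shows that $c$ increases and reaches $1$ at

$$u=\frac1\gamma\Big(-\ln a+\frac1{\gamma-1}\ln\frac{2\gamma-1}{\gamma+(\gamma-1)a}\Big)=1.$$

Integrating $\dot c/c$ gives $\int_0^1h=\gamma+\ln a=a$. Thus, on $[0,1]$,

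$$c(1-h)=h,\qquad \dot c+c-h=\gamma c,\qquad \int_0^1h=c(0),\qquad 0.28\le h\le\tfrac12. \tag{4}$$

One can think of $c(u)$ as the price of a unit of squared error at a node whose next turn is $u$ cycles away.

We write $c_k=c(k/n)$ and $h_k=h(k/n)$. Throughout, $\log$ has base 2, $|x|$ is the Euclidean norm, $|x|_p$ is the $\ell^p$ norm, and $n$ is sufficiently large. The constant $C$ may change from line to line.

## 3 Second moments over many cycles

From now on we index the nodes by their *position* $k\in\{0,\dots,n-1\}$, the number of steps until their next turn. The initiator has position $0$, and its partner has a uniform position $J$. For a vector $x$ of node values, $x^+$ is the vector after the contact. The same vector indexed by the new positions is $x'$, so $x'_{k-1}=x^+_k$ for $k\ge1$ and $x'_{n-1}=x^+_0$. The vector after $t$ steps is $x(t)$. Expectations in one-step formulas are conditional on the past. Let

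$$R_k(x)=|x_0|+|x_k|+\frac{|x|_1}{n},\qquad D(x)=x_0^2+\frac{|x|^2}{n}.$$

Then $R_k^2\le3(x_0^2+x_k^2+|x|^2/n)$, and the average of $R_k^2$ over $k$ is at most $6D$.

We call an adapted process *tame* if, for some constant $B$, every step satisfies

$$|x_k^+-x_k|\le BR_J\quad\text{for }k\in\{0,J\},\qquad |x_k^+-x_k|\le BR_k/n\quad\text{for all other }k.$$

Constants may depend on $B$. We write $xy$ for the coordinatewise product.

**Lemma 1.** *Let $x$ and $y$ be tame, and let $\tau,L\ge1$.*

*(a) For $t\le\tau n$ we have $E|x(t)|^2+\sum_{s<t}ED(x(s))\le C^\tau|x(0)|^2$. The probability that $|x(t)|^2>L|x(0)|^2$ for some $t\le\tau n$ is at most $C^\tau/L$.*

*(b) Let $t^*$ be the first time that $x$ or $y$ exceeds its level in (a), or $\tau n$ if that is earlier. Then*

$$E|x(t^*)y(t^*)|^2+E\sum_{t<t^*}\langle x(t),y^+(t)-y(t)\rangle^2\le C^\tau\Big(|x(0)y(0)|^2+\frac Ln|x(0)|^2|y(0)|^2\Big).$$

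*Proof.* Let $F(x)=\sum_k\omega_kx_k^2$ with $\omega_k=e^{-Kk/n}$. Tameness gives $(x_k^+)^2\le CR_J^2$ for $k\in\{0,J\}$, and $(x_k^+)^2\le x_k^2+CR_k^2/n$ otherwise. The initiator moves to the position with the smallest $\omega_k$, so

$$EF(x')\le e^{K/n}\Big(F(x)-x_0^2+\frac Cn\sum_k\omega_kR_k^2\Big),$$

with $C$ independent of $K$. The average of the $\omega_k$ is at most $1/K+1/n$. Fixing $K$ large therefore gives

$$EF(x')\le(1+C/n)F(x)-\tfrac12D(x).$$

Since $F(x)$ is comparable to $|x|^2$, part (a) follows by summation and the maximal inequality for nonnegative supermartingales.

For (b), repeat this computation for $xy$, with $R_k(x)^2R_k(y)^2$ in place of $R_k^2$. This product is at most $9x_0^2y_0^2+9x_k^2y_k^2$ plus nonnegative terms whose average over $k$ is $O(G)$, where

$$G=\big(D(x)|y|^2+D(y)|x|^2\big)/n.$$

We obtain $EF(x'y')\le(1+C/n)F(xy)-\frac12D(xy)+CG$. Tameness also gives

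$$E\langle x,y^+-y\rangle^2\le\frac Cn\sum_kR_k(x)^2R_k(y)^2\le C\big(D(xy)+G\big).$$

By (a), $E\sum_{t<t^*}G\le C^\tau L|x(0)|^2|y(0)|^2/n$. Summing up to $t^*$ proves (b). $\square$

Our one-step formulas will contain a term that couples the initiator to an average over the network. The next lemma shows that this term does not affect the rate in large networks.

**Lemma 2.** *Let $x'=A_Jx$ be a tame linear process, let $\bar A=EA_J$, and let $r$ be $e^{\gamma/n}$ or $e^{-\gamma/n}$. Let $Q(x)$ be a quadratic form within constant factors of $|x|^2$, and let $g$ be linear with $|g(x)|\le C|x|_1/n$. Suppose that $|\bar Ax|_1\le|x|_1$ for all $x$. Suppose also that, on a subspace preserved by every $A_J$,*

$$EQ(x')\le rQ(x)+C|g(x)|\sqrt{D(x)}+CD(x)/n, \tag{5}$$

$$|\bar A^tx|^2\le Cr^te^{-t/(50n)}|x|^2\qquad(t\ge0). \tag{6}$$

*Then $E|x(\tau n)|^2\le C^{1+\tau/\log n}\,r^{\tau n}|x(0)|^2$ for all $\tau$ and all $x(0)$ in that subspace.*

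*Proof.* Write $x(t)=\bar A^tx(0)+\sum_{s<t}\bar A^{t-1-s}\xi_s$, where $\xi_s=x(s+1)-\bar Ax(s)$. The $\xi_s$ are martingale differences, and $E|\xi_s|_1^2\le C\,ED(x(s))$ by tameness. Orthogonality and Lemma 1(a) give, for $t\le(\tau+1)n$,

$$Eg(x(t))^2\le g(\bar A^tx(0))^2+C^{\tau+1}|x(0)|^2/n^2. \tag{7}$$

The first term is at most $C|\bar A^tx(0)|^2/n$, which we bound by (6).

Take $|x(0)|=1$ and put $q_\tau=r^{-\tau n}EQ(x(\tau n))$. By Lemma 1(a), the sum of $ED(x(t))$ over $\tau n\le t<(\tau+1)n$ is at most $Cr^{\tau n}q_\tau$. Summing (5) over these steps and using Cauchy–Schwarz yields

$$q_{\tau+1}\le(1+C/n)q_\tau+\beta_\tau\sqrt{q_\tau},\qquad \beta_\tau=Ce^{-\tau/100}+C^{\tau+1}n^{-1/2}.$$

Hence $\sqrt{q_{\tau+1}}\le(1+C/n)\sqrt{q_\tau}+\beta_\tau$. It follows that $q_\tau\le C$ for all $\tau\le\eta\log n$, where $\eta>0$ is a small constant. Apply this bound conditionally to successive blocks of $\lfloor\eta\log n\rfloor$ cycles. $\square$

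We will also follow *rumours*. A rumour starts at a given set of informed nodes, and both nodes of a contact are informed afterwards if either was informed before.

## 4 The Timed Newscast algorithm

The algorithm uses only the fixed function $h$ and the timer of the contacted node. The nodes need not know $n$.

---

**Timed Newscast** (for node $i$, at its turn)

---

1. Draw a partner $j$ uniformly, and stop if $j=i$. Let $u$ be the fraction of a cycle left until the next turn of $j$.
2. Set both estimates to $(w_i\mu_i+w_j\mu_j)/(w_i+w_j)$.
3. Give the fraction $h(u)$ of the weight $w_i+w_j$ to $i$, and the rest to $j$.

---

This is a weighted averaging protocol. Both $w$ and $z$ follow the tame linear rule

$$z_0^+=h_J(z_0+z_J),\qquad z_J^+=(1-h_J)(z_0+z_J)\qquad(J\ne0). \tag{8}$$

**Lemma 3.** *Under (8), every zero-sum vector satisfies $E|z(\tau n)|^2\le C^{1+\tau/\log n}\lambda_*^\tau|z(0)|^2$.*

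*Proof.* We apply Lemma 2 with $Q(z)=\sum_kc_kz_k^2$, $g=\frac1n\sum_kh_kz_k$ and $r=e^{-\gamma/n}$. Since $h^2+c(1-h)^2=h$,

$$EQ(z')=\Big(1-\frac1n\Big)\sum_{k\ge1}c_{k-1}z_k^2+\frac1n\sum_{k\ge1}h_k(z_0+z_k)^2+O(D/n).$$

By (4), the coefficient of $z_k^2$ is $rc_k+O(n^{-2})$ for $k\ge1$, and that of $z_0^2$ is $c_0+O(1/n)$. Therefore

$$EQ(z')=rQ(z)+2z_0g+O(D/n), \tag{9}$$

which gives (5).

The matrix $\bar A$ is nonnegative with unit column sums, so it does not increase $|z|_1$. Its action is

$$(\bar Az)_{k-1}=z_k+\frac{(1-h_k)z_0-h_kz_k}{n}\quad(k\ge1),\qquad(\bar Az)_{n-1}=az_0+g+O(|z_0|/n).$$

With $S=\frac1n\sum_kc_kh_kz_k^2$, the same expansion gives

$$Q(\bar Az)=rQ(z)-S-a(1-a)z_0^2+2(1+a)z_0g+g^2+O(D/n).$$

We have $1+(1+a)^2/(a(1-a))<9.2$. Completing the square in $z_0$, including the $O(z_0^2/n)$ part of the error, gives

$$Q(\bar Az)\le rQ(z)-S+10g^2+O(|z|^2/n^2).$$

Because $z$ sums to zero, $g=\frac1n\sum_k(h_k-0.36)z_k$. Also $|h-0.36|\le0.3h$ and $h\le c$, so $g^2\le0.09S$. Finally, $S\ge0.28\,Q(z)/n$. Hence $Q(\bar Az)\le re^{-1/(50n)}Q(z)$, which gives (6). $\square$

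To pass from weighted errors to estimates, we must control small weights.

**Theorem 1.** *(a) Timed Newscast has rate at most $\lambda_*+C/\log n$.*

*(b) After $\lceil0.522(\log n+2\log(\sigma/\varepsilon))\rceil$ cycles it satisfies $\max_i|\mu_i-\mu|\le\varepsilon$ with probability $1-o(1)$ as $n\to\infty$, uniformly over the data and over $0<\varepsilon\le\sigma$.*

*Proof.* Each node in a contact receives at least a quarter of the joint weight. Also, $\max_i|\mu_i-\mu|$ never increases.

(a) At any cycle boundary, start a rumour at a node of weight at least one. A cycle that begins with $0<k<n$ informed nodes informs nobody with probability $(k/n)^k(1-k/n)^{n-k}\le\binom nk^{-1}\le1/n$. So after $T=2n$ cycles all nodes are informed, except with probability $2^Tn^{-n}\le5^{-T}$. If all are informed, all weights are at least $\theta=4^{-Tn}$.

Call a boundary *good* if all weights are at least $\theta$. From any state, the next $\ell$ boundaries all fail to be good with probability at most $5^{T-\ell}$. Boundary $0$ is good. Splitting according to the last good boundary gives

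$$E\Phi_\tau\le n\theta^{-2}5^T\sum_{s\le\tau}5^{-(\tau-s)}E\Psi_s.$$

Since $\lambda_*>1/5$, Lemma 3 proves (a).

(b) Let $P_s$ be the matrix of cycle $s$. After $\ell$ cycles,

$$w-\mathbf 1=\sum_{s=1}^{\ell}P_\ell\cdots P_{s+1}(P_s\mathbf 1-\mathbf 1).$$

Each $P_s\mathbf 1-\mathbf 1$ sums to zero, has mean squared norm $O(n)$, and is independent of later cycles. Lemma 3 and Minkowski's inequality give $E|w|^2\le Cn$ at every boundary. The nodes of weight at least $1/2$ carry total weight at least $n/2$, so there are at least $n^2/(4|w|^2)$ of them. With probability $1-o(1)$ this is at least $n/\log n$.

Start a rumour at these nodes $T=\lceil C\log\log n\rceil$ cycles before the end. We use the usual analysis of pull gossip [9]. If a fraction $f$ is uninformed, Chebyshev's inequality bounds the uninformed fraction one cycle later by $f^2+n^{-1/4}$, except with probability $n^{-1/2}$. So $f\le2n^{-1/4}$ after $O(\log\log n)$ cycles. Five more cycles inform everybody, except with probability $n(2n^{-1/4})^5=o(1)$.

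During these $T$ cycles give each node a depth $d_i$, initially zero. A contact sets both depths to their maximum plus one. By induction, an informed node has $w_i\ge\frac124^{-d_i}$. For any constant $K\ge1$ the process $(K^{d_i})_i$ is tame, so Lemma 1(a) gives $\max_iK^{d_i}\le n$ with probability $1-o(1)$. Taking $K=4^{1/\kappa}$ with $\kappa=10^{-4}$, we get $\min_iw_i\ge\frac12n^{-\kappa}$ with probability $1-o(1)$.

On this event $\max_i|\mu_i-\mu|^2\le4n^{2\kappa}\Psi_\tau$. Since $0.522\log(1/\lambda_*)>1+3\kappa$, Lemma 3 gives $E\Psi_\tau\le C\varepsilon^2n^{-3\kappa}$ for the stated $\tau$. Markov's inequality completes the proof. $\square$

In the M-step of Newscast EM one applies step 2 to the local statistics $\pi_{si}$, $\pi_{si}m_{si}$ and $\pi_{si}\tilde C_{si}$ of [1]. A single weight $w_i$ serves all components and coordinates. Theorem 1 then holds for each coordinate of these statistics. The lower bounds below also apply to each coordinate, even if the update uses the other coordinates.

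## 5 Lower bounds

We construct a vector martingale $y$ whose values at the two nodes of a contact agree after that contact. No conservative update can then change its inner product with $z$. Given $y$, put

$$\zeta_k=\frac{y_k}{c_k},\qquad g(y)=\frac1n\sum_kh_k(\zeta_0+\zeta_k)-y_0,\qquad p_k=h_k(\zeta_0+\zeta_k)-g(y).$$

The *test process* is defined by

$$y_0^+=y_J^+=p_J,\qquad y_k^+=y_k+\frac{y_k-p_k}{n-1}\quad(k\notin\{0,J\}). \tag{10}$$

Since $\frac1n\sum_kh_k=c_0+O(1/n)$, we have $|g(y)|\le C|y|_1/n$. The process is therefore linear and tame.

**Lemma 4.** *For every deterministic conservative protocol, $\langle y(t),z(t)\rangle$ is a martingale with increments $\langle y^+-y,z\rangle$. Moreover,*

$$E|y(\tau n)|^2\le C^{1+\tau/\log n}\lambda_*^{-\tau}|y(0)|^2.$$

*Proof.* The vector $z^+-z$ is supported on $\{0,J\}$ and sums to zero, so $\langle y^+,z^+\rangle=\langle y^+,z\rangle$. The $p_k$ average to $y_0$, and (10) then gives $Ey^+=y$. This proves the first claim.

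For the second, take $Q(y)=\sum_ky_k^2/c_k$ and $r=e^{\gamma/n}$. We use $1+1/c=1/h$, together with

$$\frac1{c_{k-1}}=\frac1{c_k}\Big(1+\frac{\gamma-h_k}{n}\Big)+O(n^{-2}),$$

$$\Big(1-\frac1n\Big)\Big(y_k+\frac{y_k-p_k}{n-1}\Big)^2=y_k^2+\frac{y_k^2-2y_kp_k}{n}+O(R_k^2/n^2).$$

Since $c(1-h)=h$, these give

$$EQ(y')=r\sum_{k\ge1}\frac{y_k^2}{c_k}+\frac1n\sum_{k\ge1}\Big(h_k\zeta_k^2-2\zeta_kp_k+\frac{p_k^2}{h_k}\Big)+O(D/n).$$

The bracket equals $(p_k-h_k\zeta_k)^2/h_k=(h_k\zeta_0-g)^2/h_k$. The middle term is therefore $y_0^2/c_0+O(|g|\sqrt D+D/n)$, which proves (5). Here $\bar A$ is a cyclic shift, so the other hypotheses of Lemma 2 are immediate. $\square$

**Theorem 2.** *Every conservative protocol satisfies, for all data and all $\tau$,*

$$n^2E\Phi_\tau\ge E\Psi_\tau\ge C^{-1-\tau/\log n}\lambda_*^\tau\,\Phi_0.$$

*Hence the best rate of a conservative protocol is $\lambda_*+O(1/\log n)$.*

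*Proof.* Fix the protocol's random bits and take $y(0)=z(0)$. Then

$$\Phi_0^2=\big(E\langle y(\tau n),z(\tau n)\rangle\big)^2\le E|y(\tau n)|^2\;E\Psi_\tau.$$

Apply Lemma 4, average over the bits, and use (1). The last statement follows with Theorem 1(a). $\square$

A mean-square bound leaves room for protocols that are usually much faster. Over unlimited time such protocols exist. If initiators always hand over all their weight, then almost surely one node eventually holds everything, and the others can copy its exact estimate. We now show that weighted averaging cannot beat $\lambda_*$ during the first $n^{1/25}$ cycles. This needs two more moment bounds.

**Lemma 5.** *(a) Let $b(u)=e^{u/7}/c(u)^2$ and $H(y)=\sum_kb(k/n)y_k^4$. The test process satisfies*

$$EH(y')\le e^{2\gamma/n}H(y)+CD(y)|y|^2/n.$$

*(b) A rumour started at one node reaches on average at most $C\lambda_*^{-2T}$ nodes in $T$ cycles.*

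*Proof.* (a) We have $p_k=(h_k/a)y_0+(1-h_k)y_k-g$ and $g^2\le C|y|^2/n$. Expanding (10) gives

$$EH(y')=\sum_{k\ge1}b(k/n)y_k^4+\frac1n\sum_{k\ge1}M_k(y_0,y_k,g)+O(D|y|^2/n).$$

Here the $M_k$ are homogeneous quartics with bounded coefficients, and the last term accounts for self-contacts. We evaluate functions at $k/n$ and omit $O(1/n)$ terms. The coefficient of $y_k^4$ in $M_k$ is

$$-\dot b+(4h-1)b+(b+b(1))(1-h)^4\le b\Big[2\gamma-\tfrac17+2h-1+(1-h)^4+e^{1/7}h^2(1-h)^2\Big].$$

On $[0,\frac12]$, both $2h-1+(1-h)^4$ and $h^2(1-h)^2$ are at most $1/16$. So this coefficient is at most $(2\gamma-0.008)b$. The coefficient of $y_0^4$ is

$$(b+b(1))\frac{h^4}{a^4}\le\frac{e^{1/7}h^2\big((1-h)^2+h^2\big)}{a^4}\le\frac{e^{1/7}}{8a^4}\le0.95\,b(0).$$

For any $\eta>0$, every other monomial is at most $\eta(y_0^4+y_k^4)+C_\eta(y_0^2y_k^2+g^4)$ in absolute value. For small $\eta$, the first part and the omitted terms fit within the two margins just found. The second part averages to $O(D|y|^2/n)$.

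(b) Sum $e^{-3k/(2n)}$ over the informed positions $k$. In one step, the terms with $k\ge1$ grow by the factor $e^{3/(2n)}$. An informed initiator replaces its term $1$ by terms of expected total at most $e^{-3/2}+\frac23(1-e^{-3/2})+o(1)<1$. An uninformed initiator adds in expectation at most $1/n$ times the current sum. So the expected sum grows by a factor at most $e^{5/2}<e^{2\gamma}$ per cycle. $\square$

The inner product in Lemma 4 may fluctuate strongly when a few nodes carry most of the error. We therefore measure error in a norm that discounts such nodes:

$$\|y\|=\max\big(|y|,\,n^{1/20}|y|_4\big),\qquad N(z)=\max_{\|y\|\le1}\langle y,z\rangle.$$

It satisfies $n^{-1/20}|z|\le N(z)\le|z|$.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Fix $T$ and let $n$ be large in terms of $T$. Run a deterministic weighted averaging protocol for $T$ cycles from a state with $N(z)=1$. There is a random variable $X\ge0$, determined by these cycles, such that $EX\le C_0\lambda_*^{-T/2}$ and*

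$$P\big[X\,N(z(Tn))\ge\tfrac14\big]\ge1-C_Tn^{-1/20}.$$

*Proof.* Choose $y$ with $\|y\|\le1$, $\langle y,z\rangle=1$ and all $y_kz_k\ge0$. Let $\mathcal B=\{k:y_kz_k>n^{-1/20}\}$. This set has at most $n^{1/20}$ elements, and $|z|^2\le n^{1/10}$. We use Lemma 1 with $L=n^{1/5}$.

*Case 1: the positions outside $\mathcal B$ contribute at least $1/2$ to $\langle y,z\rangle$.* Start the test process from $y$ with its entries in $\mathcal B$ set to zero. Then $|y(0)z(0)|^2\le n^{-1/20}$. The process $z$ is tame because the fractions lie in $[0,1]$. By Lemmas 1(b) and 4, $\langle y(t^*),z(t^*)\rangle$ has mean at least $1/2$ and variance at most $C_Tn^{-1/20}$. So, except with probability $C_Tn^{-1/20}$, it is at least $1/4$ and $t^*=Tn$.

Let $X=\|y(Tn)\|$ if $t^*=Tn$, and $X=0$ otherwise. Lemma 4 gives $E|y(Tn)|^2\le C\lambda_*^{-T}$. Lemmas 5(a) and 1(a) give

$$E\big[|y(Tn)|_4^4;\ t^*=Tn\big]\le C\lambda_*^{-2T}n^{-1/5}+C_Tn^{-4/5}.$$

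These two bounds give the required bound on $EX$.

*Case 2: the positions in $\mathcal B$ contribute at least $1/2$.* For $k\in\mathcal B$, let $I^k(t)$ be the indicator vector of the rumour started at $k$. Split $z$ into its $k$th coordinate and the remainder $z^k$, and propagate both parts with the fractions that the protocol actually uses. The first part keeps its sum and stays on informed nodes. Hence

$$\langle I^k(t),z(t)\rangle=z_k(0)+\langle I^k(t),z^k(t)\rangle.$$

The processes $I^k$ and $z^k$ are tame. Initially $I^kz^k=0$, and $I^kI^l=0$ for $k\ne l$. By Lemma 1(a), none of these at most $2n^{1/20}$ processes exceeds its level, except with probability $C_Tn^{-3/20}$. Now apply Lemma 1(b) and Markov's inequality to the pairs $(I^k,z^k)$ and $(I^k,I^l)$. Except with probability $C_Tn^{-3/20}$, at time $Tn$ the informed sets are disjoint, each has at most $n^{1/5}$ nodes, and every $|I^kz^k|^2$ is at most $n^{-1/2}$.

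On this event $|\langle I^k,z^k\rangle|\le n^{-3/20}$ by Cauchy–Schwarz. The vector $\tilde y=\sum_{k\in\mathcal B}y_kI^k(Tn)$ then satisfies $\langle\tilde y,z(Tn)\rangle\ge\frac12-n^{-1/10}\ge\frac14$.

Let $X=\|\tilde y\|$ on this event, and $X=0$ otherwise. By disjointness and Lemma 5(b), the expectation of $|\tilde y|_p^p$ on the event is at most $C\lambda_*^{-2T}\sum_{k\in\mathcal B}|y_k|^p$. The last sum is at most $n^{-1/5}$ for $p=4$. For $p=2$ it is at most $n^{1/40}n^{-1/10}=o(1)$. This again bounds $EX$ as required. $\square$

**Theorem 3.** *Fix $0<\lambda<\lambda_*$. With probability $1-o(1)$ as $n\to\infty$, uniformly over all weighted averaging protocols and all data,*

$$\Phi_\tau\ge n^{-4}\lambda^\tau\Phi_0\qquad\text{for every }\tau\le n^{1/25}.$$

*Proof.* Fix the protocol's random bits, and choose $T$ with $\lambda_*^T/(4C_0)^2\ge\lambda^T$. Apply Lemma 6, after rescaling, to successive blocks of $T$ cycles. This gives variables $X_1,X_2,\dots$, which we set to zero if $z$ vanishes. The probability that one of the first $\lceil n^{1/25}\rceil$ blocks fails is $o(1)$.

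The products $\prod_{j\le i}(X_j\lambda_*^{T/2}/C_0)$ form a nonnegative supermartingale. With probability at least $1-n^{-1/4}$ they never exceed $n^{1/4}$. When both events hold,

$$\Psi_{iT}\ge N(z(iTn))^2\ge n^{-1/2}\lambda^{iT}N(z(0))^2\ge n^{-3/5}\lambda^{iT}\Phi_0.$$

Weighted averaging never increases $|z|_1$, so $\Psi_\tau\ge\Psi_{iT}/n$ for $\tau\le iT$. Take $i=\lceil\tau/T\rceil$ and use (1). $\square$

For example, take $\varepsilon=\sigma2^{-(\log n)^2}$ and any fixed $\delta$. Since $0.520\log(1/\lambda_*)<1$, after $\lceil0.520(\log n+2\log(\sigma/\varepsilon)+\log(1/\delta))\rceil$ cycles some node still errs by more than $\varepsilon$, with probability tending to one. So no weighted averaging protocol can replace the constant $0.522$ of Theorem 1 by $0.520$.

## 6 Comparison with equal weights

The rates simulated in [1] lie below $1/(2\sqrt e)$. To see how much of our gain is due to weights, we compute the rate of plain Newscast in the same model. The two sides of

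$$(4\gamma_0-2)^2e^{3/4-\gamma_0}=4\gamma_0^2+\gamma_0-2 \tag{11}$$

cross between $1.226$ and $1.227$. Fix a root there, and put $\lambda_0=e^{-\gamma_0}\approx0.2933$.

**Theorem 4.** *For i.i.d. data of unit variance, with the expectation also taken over the data, the rate of plain Newscast tends to $\lambda_0$ as $n\to\infty$.*

*Proof.* In this proof only, let

$$c(u)=\frac{(4\gamma_0-2)e^{-(\gamma_0-3/4)(1-u)}-1}{4\gamma_0-3},\qquad h=\frac{1+c}{4}.$$

Then $c>0$, $c(1)=1$ and $\dot c+c-h=\gamma_0c$. Equation (11) gives $\int_0^1h=c(0)$. Define $Q$ and $g$ as in Lemma 3. The computation of (9) now applies to equal splits, with $r=e^{-\gamma_0/n}$. Put $q_\tau=EQ(z(\tau n))$, and let $G_\tau$ be the sum of $Eg(z(t))^2$ over the following cycle. Then

$$|q_{\tau+1}-\lambda_0q_\tau|\le C\sqrt{G_\tau q_\tau}+Cq_\tau/n. \tag{12}$$

Next let $W(z)=\sum_ke^{k/(2n)}z_k^2$. For zero-sum $z$, the mean matrix of plain Newscast satisfies

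$$W(\bar Az)=\Big(1-\frac3{2n}\Big)W(z)-\Big(1-\frac{\sqrt e}4\Big)z_0^2+\frac{z_0}n\sum_k\Big(e^{k/(2n)}-\frac43\Big)z_k+O(D/n).$$

The third term is at most $|z_0||z|/(3\sqrt n)\le z_0^2/2+|z|^2/(18n)$. Hence $W(\bar Az)\le e^{-1.4/n}W(z)$.

Fix $\eta>0$ with $\lambda_0-\eta>e^{-1.4}$. We show by induction on $\tau$ that $|q_{\tau+1}/q_\tau-\lambda_0|\le\eta$, taking first $T$ and then $n$ large.

For $\tau<T$, the functional $g(\bar A^t\,\cdot)$ has coefficients $O(1/n)$, and the covariance of $z(0)$ is at most the identity. So (7) gives $G_\tau\le C_T$, while $q_\tau\ge n/C_T$ by induction. For $\tau\ge T$, apply (7) starting $T$ cycles earlier. This gives

$$G_\tau\le\big(Ce^{-1.4T}+C_T/n\big)q_{\tau-T}\le\big(Ce^{-1.4T}+C_T/n\big)(\lambda_0-\eta)^{-T}q_\tau.$$

In both cases $G_\tau/q_\tau$ is as small as we wish, and (12) completes the induction. Since $q_\tau$ is comparable to $E\Phi_\tau$, the theorem follows. $\square$

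## 7 Summary and extensions

We determined how far weighted averaging can improve uniform Newscast with a fixed cyclic order. In large networks, equal weights give the rate $0.2933$ on i.i.d. data, and a split based on the partner's timer gives $0.2645$. No conservative rule does better in mean square, whatever it knows about the data and the past. For weighted averaging protocols, the same limit holds with high probability over $n^{1/25}$ cycles. These statements are asymptotic in $n$, and we have not optimized the error terms.

Several questions remain. We have not treated non-uniform Newscast, where the caches reveal something about future contacts and the process (10) need not be a martingale. It would be useful to know how the optimal rate depends on the amount of such foresight. We also do not know whether the cyclic order is the best of all orders fixed in advance, or how far the horizon in Theorem 3 can be extended.
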